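# Generalized continuous isotonic regression up to the boundary of a convex body

Claude

*Autonomous unpublished manuscript*

## Abstract

On an interval or a box, the isotonic regression of a continuous function with a positive continuous weight is continuous and minimizes all Bregman criteria at once. We determine the convex bodies in $\mathbb R^d$ on which this remains true, boundary included, for every order defined by a polyhedral cone. They are exactly the P-sets, the bodies on which the distance to the boundary in each fixed direction is continuous. All polytopes, strictly convex bodies and planar convex bodies are P-sets. On any other convex body, continuity fails for a quadratic polynomial, constant weight and the coordinatewise order of some orthonormal basis, although such bases form a null set. We also show that the regressions for all closed convex cones are equicontinuous, for every continuous function and positive continuous weight, precisely when the body is strictly convex, and we give an explicit modulus. The results are applied to maximum smoothed likelihood estimation of a hazard with covariates.

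## 1. Introduction

Let $X\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $C\subset\mathbb R^d$ be a closed convex cone, which may contain lines or have empty interior. Write $x\preceq y$ if $y-x\in C$, and let $\mathcal K$ be the class of Borel functions $f:X\to\mathbb R$ such that $f(x)\le f(y)$ whenever $x\preceq y$. An orthant $C$ gives the coordinatewise order.

Throughout, $g$ is a continuous function and $w$ a strictly positive continuous function on $X$. The *isotonic regression* $g^*$ of $g$ is the minimizer over $\mathcal K$ of

$$\psi_q(f)=\frac12\int_X (f-g)^2\,w\,dx. \tag{1}$$

It is determined up to a null set. We call it *continuous* if it has a version that is continuous on all of $X$.

The classical theory is presented in Barlow et al. (1972) and Robertson et al. (1988). It shows that the same projection solves many other minimization problems, known as generalized isotonic regression problems. This property is now understood for general orders and for $\sigma$-lattices; see Brunk (1965), Jordan et al. (2022) and Arnold and Ziegel (2024). These results do not address continuity of the solution.

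For $X=[a,b]$, Groeneboom and Jongbloed (2010, Theorem 1) proved that $g^*$ is continuous, that it is the slope of a convex minorant, and that it solves the generalized problems. The closest later work is Schmid (2020). He obtained continuity, an averaging formula and the generalized optimality on a box, for functions monotone in any prescribed set of coordinate directions. His proof approximates by grid-constant functions on the rectangular domain. Earlier, Darst and Huotari (1985) proved continuity of the best monotone $L^1$ approximation on a cube.

In this paper we find exactly how far the theorem extends to other convex bodies. It holds for all polyhedral cones if and only if $X$ is a P-set in the sense of Balashov (2002). Convexity alone suffices for $d\le2$, but not for $d=3$. For arbitrary closed convex cones, such as the Lorentz cone or the cone of positive semidefinite matrices, we prove continuity when $\partial X$ contains no segment in a direction of the cone. Strict convexity turns out to be the exact condition for a modulus of continuity that does not depend on the cone.

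Section 2 contains the results, three examples and the proofs of the theorems. Section 3 treats a hazard estimation problem on a nonrectangular domain. The lemmas are proved in the Appendix.

## 2. Main results and some examples

Let $I$ be an interval containing $g(X)$, and let $\Phi$ be a convex function on $I$ with a finite subgradient $\phi(v)$ at every $v\in I$. For $u,v\in I$ and for $f\in\mathcal K$ with values in $I$, put

$$\Delta_\Phi(u,v)=\Phi(u)-\Phi(v)-(u-v)\phi(v),\qquad \psi(f)=\int_X\Delta_\Phi(g,f)\,w\,dx .$$

A subset $V$ of a set $Y$ is an *upper set* of $Y$ if $x\in V$, $y\in Y$ and $x\preceq y$ imply $y\in V$. *Lower sets* are defined by reversing the order. For $A\subset X$ of positive measure, write $\operatorname{Av}(A)=\int_A gw/\int_A w$. The open ball of radius $\epsilon$ about the origin is $B_\epsilon$.

For $v\ne0$ and $x\in X$, define

$$\tau_v(x)=\max\{t\ge0: x+tv\in X\}.$$

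This function is always upper semicontinuous. The body $X$ is a *P-set* if $\tau_v$ is continuous on $X$ for every $v\neq0$. See Balashov (2002) for this class and Reif (1979) for a closely related property.

**Theorem 1.** *For a convex body $X\subset\mathbb R^d$, the following are equivalent.*

*(a) $X$ is a P-set.*

*(b) For every polyhedral cone $C$, every continuous $g$ and every strictly positive continuous $w$, the regression $g^*$ is continuous on $X$.*

*(c) For the coordinatewise order of every orthonormal basis and for every $a\in X$, the regression of $x\mapsto-|x-a|^2$ with $w\equiv1$ is continuous on $X$.*

*Moreover, for any closed convex cone, if $g^*$ is continuous then at every $x\in X$*

$$g^*(x)=\sup_{V\ni x}\inf_{M\ni x}\operatorname{Av}(V\cap M)=\inf_{M\ni x}\sup_{V\ni x}\operatorname{Av}(V\cap M), \tag{2}$$

*where $V$ and $M$ range over the relatively open upper and lower sets of $X$. For all $f\in\mathcal K$ with values in $I$,*

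$$\psi(f)\ge\psi(g^*)+\int_X\Delta_\Phi(g^*,f)\,w\,dx. \tag{3}$$

*If in addition $\Phi$ is strictly convex, $g^*$ is the only continuous minimizer of $\psi$.*

The equivalence is the new part of the theorem. Relations (2) and (3) follow by classical arguments, and for $d=1$ formula (2) is the convex minorant representation. The next result shows that, on a given body, the orientations for which continuity fails are exceptional.

**Corollary 1.** *Let $X$ be any convex body and $C$ a polyhedral cone. For Haar almost every orthogonal map $O$, the regression for the cone $OC$ is continuous on $X$ for all continuous $g$ and all strictly positive continuous $w$.*

To treat general cones, let $N_\epsilon=\{x\in\mathbb R^d:\operatorname{dist}(x,\partial X)\le\epsilon\}$. Let $\sigma_C(\epsilon)$ be the supremum of the length of $\ell\cap N_\epsilon$ over all lines $\ell$ parallel to a nonzero vector of $C$, with $\sigma_{\{0\}}=0$. Let $\omega_g$ and $\omega_w$ be concave nondecreasing moduli of continuity of $g$ and $w$, and put $\operatorname{osc}g=\max g-\min g$.

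**Theorem 2.** *Let $X$ be a convex body.*

*(i) Let $C$ be a closed convex cone such that $\partial X$ contains no nondegenerate segment parallel to a vector of $C$. Then $\sigma_C(\epsilon)\to0$ as $\epsilon\downarrow0$, the regression $g^*$ is continuous on $X$, and for $|x-x'|<\epsilon$,*

$$|g^*(x)-g^*(x')|\le\beta(\epsilon):=\frac{\max w}{\min w}\,\omega_g\big(\epsilon+2d\,\sigma_C(\epsilon)\big)+\frac{\operatorname{osc}g}{\min w}\,\omega_w(\epsilon). \tag{4}$$

*(ii) The body $X$ is strictly convex if and only if, for all continuous $g$ and strictly positive continuous $w$, the regressions for all closed convex cones form an equicontinuous family on $X$.*

We do not obtain a necessary and sufficient condition for a single fixed cone. Nor do we settle the case of a nonpolyhedral cone on a P-set that violates the hypothesis of Theorem 2(i).

**Example 1. Some P-sets.** On a polytope, $\tau_v$ is the minimum of finitely many affine functions. Thus Theorem 1 contains the interval and box theorems.

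For other bodies we must check lower semicontinuity, so let $0<t<\tau_v(x)$. If $X$ is strictly convex, $x+tv$ is an interior point. If $X$ is planar, $x+tv$ is either an interior point or lies inside an edge parallel to $v$, near which $X$ coincides with a half-plane. In all these cases $x'+tv\in X$ for every $x'\in X$ near $x$. Hence strictly convex bodies and planar convex bodies are P-sets.

Products of P-sets, and bodies that are finite intersections of P-sets, are P-sets as well, because the new $\tau_v$ is a minimum of the old ones.

**Example 2. Failure of continuity.** Let $D$ be the closed unit disc and $u_0=(1,1)/\sqrt2$. Let $X\subset\mathbb R^3$ be the convex hull of $D\times\{0\}$ and $(u_0,1)$, with the usual coordinatewise order. The points $(u,0)$, where $u\ne u_0$ is a unit vector with positive coordinates, are maximal in $X$. They accumulate at $a=(u_0,0)$, which lies below $(u_0,1)$. Bodies whose maximal points do not form a closed set are familiar in the theory of efficient points; see Arrow et al. (1953).

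If the regression of $-|x-a|^2$ with $w\equiv1$ were continuous, Lemma 4 below would give $g^*(a)\ge0>g^*(u_0,1)$. This is impossible for an isotonic function.

**Example 3. The ball.** For the unit ball, $\sigma_C(\epsilon)\le4\sqrt\epsilon$ when $\epsilon\le1$. If $g$ and $w$ are Lipschitz, (4) shows that $g^*$ is Hölder continuous with exponent $1/2$ on the closed ball, uniformly over all cones.

For $d\ge2$ this exponent is optimal. Take the coordinatewise order and $w\equiv1$, write $x=(y,t)$ with $y\in\mathbb R^{d-1}$, and let $g=\sum_i y_i-t_+\prod_i(y_i)_+$. On each chord in the $t$ direction $g$ is nonincreasing, so its best nondecreasing approximation there is its mean,

$$\sum_i y_i-\tfrac14\sqrt{1-|y|^2}\,\prod_i(y_i)_+ .$$

This function is nondecreasing in each $y_i$, so it equals $g^*$. It has a square root singularity at the boundary.

The proofs rest on five lemmas. For a Borel set $A$, let $\widehat A$ be the set of points all of whose neighbourhoods meet $A$ in positive measure. This set is closed, and $A\setminus\widehat A$ is null. Put $L_c=\{g^*<c\}$ and $U_c=\{g^*>c\}$. The first lemma collects standard facts.

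**Lemma 1.** *For any closed convex cone, $g^*$ exists, is unique up to null sets, and can be taken with values in $g(X)$. Furthermore:*

*(i) For bounded $h\in\mathcal K$ and bounded Borel $\Psi$, we have $\int_X(g-g^*)hw\le0$ and $\int_X(g-g^*)\Psi(g^*)w=0$.*

*(ii) For a Borel upper set $V$ and a Borel lower set $M$, we have $\operatorname{Av}(L_c\cap V)<c$ and $\operatorname{Av}(U_c\cap M)>c$, whenever the set in question has positive measure.*

*(iii) If $\widehat L_c\cap\widehat U_{c'}=\emptyset$ for all $c<c'$, then $g^*$ has a continuous version in $\mathcal K$.*

A *section* of $X$ is a nonempty intersection $X_0$ of $X$ with an affine subspace. Let $E$ be the linear subspace parallel to the affine hull of $X_0$. We call $X_0$ *cylindrical* if each point of its relative interior has a neighbourhood in $\mathbb R^d$ in which $X$ and $X+E$ coincide. Sections that meet the interior of $X$ are cylindrical, and so are one-point sections. The next lemma is close to the continuity theorem for sections of P-sets in Balashov and Bogdanov (2008).

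**Lemma 2.** *Every section of a P-set is cylindrical.*

The third lemma is the main step. Its proof shows that a contact between two level sets of $g^*$ would force contradictory bounds on the mean of $g$ over part of one section.

**Lemma 3.** *Let $C$ be polyhedral. Suppose that for every face $F$ of $C$, all sections of $X$ by translates of $\operatorname{span}F$ are cylindrical. Then $g^*$ is continuous on $X$.*

**Lemma 4.** *Let $C$ have nonempty interior, let $w\equiv1$, and let $g(x)=-|x-a|^2$ with $a\in X$. Suppose that $g^*$ is continuous. Then $g^*(x)\ge g(x)$ whenever $X\cap(x+C)=\{x\}$, and for all $x\in X$,*

$$g^*(x)\le-\frac{|x-a|^2}{4}\left(\frac{|x-a|}{2\operatorname{diam}X}\right)^d. \tag{5}$$

**Lemma 5.** *Let $C\ne\{0\}$ be a closed convex cone, and let $H_1,H_2$ be translates of $\operatorname{span}C$ that meet the interior of $X$. Let $g_i^*$ be the regression of $g$ with weight $w$ on $X\cap H_i$, with respect to Lebesgue measure on $H_i$. For $c<c'$ put $L=\{g_1^*<c\}$ and $U=\{g_2^*>c'\}$, and form $\widehat L$ and $\widehat U$ within $H_1$ and $H_2$. If these two sets contain points at distance less than $\epsilon$, then $c'-c\le\beta(\epsilon)$.*

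**Proof of Theorem 1.** Lemmas 2 and 3 show that (a) implies (b), and (b) contains (c).

Suppose that (a) fails. There are a unit vector $v$ and points $x_n\to x_0$ in $X$ with $\tau_v(x_n)\to t<\tau_v(x_0)$. By upper semicontinuity we may take the $x_n$ in the interior, after passing to a subsequence and possibly lowering $t$. The boundary points $a_n=x_n+\tau_v(x_n)v$ converge to $a=x_0+tv$, and $a+sv\in X$ for some $s>0$.

Let $\nu_n$ be an outer unit normal at $a_n$. Since $x_n$ is interior, $\langle\nu_n,v\rangle>0$. Along a subsequence, $\nu_n$ converges to an outer unit normal $\nu$ at $a$. We have $\langle\nu,v\rangle\ge0$, and $a+sv\in X$ forces equality.

Choose an orthonormal basis with $e_1=v$ and $\langle\nu,e_i\rangle>0$ for $i\ge2$, and let $C$ be its orthant. For large $n$ all coordinates of $\nu_n$ are positive, so $X\cap(a_n+C)=\{a_n\}$. If the regression of $-|x-a|^2$ were continuous, Lemma 4 would give

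$$0\le\lim_n g^*(a_n)=g^*(a)\le g^*(a+sv)<0.$$

Hence (c) fails.

Now let $g^*$ be continuous. If $c<g^*(x)<c'$, then $U_c$ and $L_{c'}$ are admissible sets in (2). By Lemma 1(ii), the sup–inf is at least $c$ and the inf–sup is at most $c'$. A sup–inf never exceeds the corresponding inf–sup, so (2) follows.

For (3), use the identity

$$\Delta_\Phi(g,f)=\Delta_\Phi(g,g^*)+\Delta_\Phi(g^*,f)+(g-g^*)\big(\phi(g^*)-\phi(f)\big).$$

If $f$ takes values in a compact subinterval of $I$, then $\phi(f)$ is bounded and isotonic. The last term then has a nonnegative weighted integral by Lemma 1(i). In general, truncate $f$ to compact intervals that contain $g(X)$ and increase to $I$. Since $\Delta_\Phi(u,v)$ does not decrease as $v$ moves away from $u$, monotone convergence gives (3). If $\Phi$ is strictly convex, the last integral in (3) vanishes only when $f=g^*$ almost everywhere. □

**Proof of Corollary 1.** We use the following theorem on shadow boundaries (Ewald et al., 1970; Zalgaller, 1972; see Schneider, 2014, Section 2.3). For $1\le k\le d-1$ and almost every $k$-dimensional subspace $S$, each translate of $S$ that meets $X$ but not its interior meets $X$ in a single point.

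All sections by translates of such an $S$ are cylindrical, and the same is trivially true for $k=0$ and $k=d$. Since $C$ has finitely many faces, Lemma 3 applies to $OC$ for almost every $O$. □

**Proof of Theorem 2.** (i) The set $N_\epsilon$ is a convex set with a convex subset removed, so a line meets it in at most two segments. If $\sigma_C(\epsilon)$ did not tend to zero, a limit of such segments would be a nondegenerate segment in $\partial X$ parallel to a vector of $C$. Thus $\sigma_C(\epsilon)\to0$ and $\beta(\epsilon)\to0$.

If $C=\{0\}$, then $g^*=g$. Otherwise, Lemma 5 with $H_1=H_2$ and Lemma 1(iii) show that the regression on each section considered in Lemma 5 is continuous. Together these regressions define an isotonic function on the interior of $X$, and it satisfies (4) by Lemma 5. It therefore extends continuously to $X$. The extension satisfies (4), and it is isotonic because contraction towards an interior point preserves the order. It minimizes (1) by Fubini's theorem.

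(ii) If $X$ is strictly convex, apply (i) and the bound $\sigma_C\le\sigma_{\mathbb R^d}$.

Conversely, let $[a,a+sv]\subset\partial X$ with $|v|=1$ and $s>0$. An outer normal $\nu$ at the midpoint is orthogonal to $v$ and is also an outer normal at $a$. Choose the orthant $C$ as in the proof of Theorem 1. Small rotations that turn $v$ towards $\nu$ give orthants $C_n\to C$ whose generators all have positive inner product with $\nu$. Hence $X\cap(a+C_n)=\{a\}$.

Take $w\equiv1$ and $g=-|x-a|^2$. If the regressions for the cones $C_n$ were equicontinuous, a subsequence would converge uniformly to a continuous $f$. Lemma 4 would give $f(a)\ge0>f(a+sv)$. But every interior vector of $C$ belongs to $C_n$ for large $n$, so by continuity $f$ is isotonic for $C$. Since $v\in C$, this is a contradiction. □

## 3. Application: Smooth monotone hazard with covariates

Suppose that subjects have a covariate $z$ in a P-set $D\subset\mathbb R^{d-1}$, for instance a polytope or an ellipsoid. Each is followed until failure or until time $\theta(z)>0$, where $\theta$ is a minimum of finitely many affine functions. This occurs when $z$ includes the entry date and the study closes on a fixed date. The hazard $f(t,z)$ is then to be estimated on

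$$X=\{(t,z):z\in D,\ 0\le t\le\theta(z)\}.$$

By Example 1 this is a P-set, but in general it is not a box.

The log likelihood has the form $\int\log f\,d\mathbb N_n-\int f\,d\mathbb Y_n$, where $\mathbb N_n$ counts the observed failures and $\mathbb Y_n$ measures the time at risk. Replace these measures by densities $p_n$ and $s_n$ that are continuous and strictly positive on $X$. Gaussian kernel smoothing gives such densities once a failure has been observed. The smoothed log likelihood is

$$\ell(f)=\int_X(p_n\log f-s_nf)\,dx.$$

With $\Phi(u)=u\log u$ on $(0,\infty)$, $g=p_n/s_n$ and $w=s_n$, the sum $\psi(f)+\ell(f)$ does not depend on $f$ when its terms are finite, and $\psi(f)=\infty$ exactly when $\ell(f)=-\infty$.

Now impose monotonicity for any polyhedral cone, for example in time and in some of the covariates. By Theorem 1, $\ell$ has exactly one continuous maximizer among positive isotonic hazards, namely

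$$\hat f(x)=\sup_{V\ni x}\inf_{M\ni x}\frac{\int_{V\cap M}p_n}{\int_{V\cap M}s_n}.$$

Continuity and this formula hold on all of $X$, including at time zero and at the end of follow-up.

## Appendix

We shall repeatedly use one fact. If the ordering cone has nonempty interior in a Euclidean space, then every upper or lower set of that space has a null boundary. Indeed, a line parallel to an interior vector of the cone meets that boundary at most once. Such a set is therefore Lebesgue measurable, and its interior is again an upper or lower set.

**Proof of Lemma 1.** Truncation to the interval $g(X)$ preserves $\mathcal K$, and it strictly decreases a finite value of (1) unless it changes the function only on a null set. The members of $\mathcal K$ with values in $g(X)$ form a convex subset of $L^2(w)$. This subset is closed, since the upper limit of an almost everywhere convergent subsequence is isotonic. Existence and uniqueness follow.

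For (i), differentiate (1) along $g^*+\epsilon h$, $\epsilon\ge0$. For Lipschitz $\Psi$, both $g^*\pm\epsilon\Psi(g^*)$ belong to $\mathcal K$ when $\epsilon$ is small, which gives the equality for such $\Psi$. The image of the signed measure $(g-g^*)w\,dx$ under $g^*$ is therefore zero, so the equality holds for all bounded Borel $\Psi$.

For (ii), write $1_{L_c\cap V}=1_{V\cup\{g^*\ge c\}}-1_{\{g^*\ge c\}}$. By (i), $\int_{L_c\cap V}(g-g^*)w\le0$, and $g^*<c$ on $L_c$. The other inequality is symmetric.

For (iii), consider the essential lower and upper limits of $g^*$ at the points of $X$. They are lower and upper semicontinuous, respectively, and they enclose $g^*$ almost everywhere. By hypothesis they coincide, and so define a continuous version $f$. For $v\in C$, the inequality $f(x)\le f(x+v)$ holds almost everywhere, hence everywhere, on the open set where $x$ and $x+v$ are interior points. Contraction towards an interior point extends it to $X$. □

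**Proof of Lemma 2.** Translate so that $0\in X_0$. Then $X_0=X\cap E$. Let $z$ be in the relative interior of $X_0$, and suppose that $x_n\to z$ with $x_n\in(X+E)\setminus X$.

Choose $x_n'\in X\cap(x_n+E)$. Along a subsequence, $x_n'\to z'\in X_0$. If $z'\ne z$, put $v=z-z'$ and replace $x_n'$ by $x_n'+\min\{1,\tau_v(x_n')\}v$. Since $\tau_v$ is continuous and $\tau_v(z')\ge1$, we may thus assume that $x_n'\to z$.

For a basis $(e_i)$ of $E$, all the numbers $\tau_{\pm e_i}(z)$ are positive. By continuity there is $t>0$ with $x_n'\pm te_i\in X$ for all $i$ and all large $n$. By convexity, $X$ contains a ball of $x_n'+E$ of fixed radius about $x_n'$. This ball eventually contains $x_n$, a contradiction. □

**Proof of Lemma 3.** Let $c<c'$, $L=L_c$ and $U=U_{c'}$. Suppose that $\widehat L\cap\widehat U\ne\emptyset$, and translate so that this intersection contains $0$. By Lemma 1(iii), it suffices to reach a contradiction.

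*Step 1: choice of a section.* Each $v\in C$ lies in the relative interior of exactly one face $F(v)$, and $F(u)\subset F(u+v)$ for $u,v\in C$. Call a face $F$ *active* if there are $p\in\widehat U$ and $q\in\widehat L$, both in $\operatorname{span}F$, with $q-p\in\operatorname{ri}F$. The face $F(0)$ is active. Fix an active face $F$ of maximal dimension, with corresponding points $p,q$, and put

$$X_0=X\cap\operatorname{span}F,\qquad E=\operatorname{span}X_0,\qquad C_0=C\cap E,\qquad C_0^\circ=E\cap\operatorname{ri}F.$$

Since $C\cap\operatorname{span}F=F$ and $q-p\in C_0^\circ$, the set $C_0^\circ$ is the nonempty interior of $C_0$ in $E$. Translates of $E$ are ordered by $C_0$ and carry Lebesgue measure of dimension $\dim E$, which is counting measure if $E=\{0\}$.

Define open subsets of $E$, an upper set and a lower set, by

$$P=(\widehat U\cap E)+C_0^\circ,\qquad Q=(\widehat L\cap E)-C_0^\circ.$$

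Their intersection contains the point $(p+q)/2$ of $X_0$. Since $X_0$ is convex with nonempty interior in $E$, the set $P\cap Q\cap X_0$ has positive measure in $E$.

Maximality of $F$ gives

$$\widehat L\cap(P+C)\subset E. \tag{6}$$

To see this, let $q'=p'+u+v\in\widehat L$ with $p'\in\widehat U\cap E$, $u\in C_0^\circ$ and $v\in C$. The face $F(u+v)$ contains $F$ and is active, by the pair $p',q'$. It thus has the same span as $F$, and $q'\in X_0$.

Put $\rho=(g-c)w$ on $X$ and $\rho=0$ elsewhere. We shall prove that

$$\int_{P\cap Q}\rho\le0. \tag{7}$$

Replacing $(g,C,c,c')$ by $(-g,-C,-c',-c)$ interchanges $L$ with $U$ and $P$ with $Q$. The same proof therefore gives $\int_{P\cap Q\cap X_0}(c'-g)w\le0$. Adding this to (7) yields $(c'-c)\int_{P\cap Q\cap X_0}w\le0$, the desired contradiction.

*Step 2: an upper set that tolerates small translations.* Suppose that (7) is false. The set $P$ is the union of the sets $z+C_0$, with $z$ in a countable dense subset of $P$. Hence there is a finite $Z\subset P$ such that $P_0=Z+C_0$ satisfies $\int_{P_0\cap Q}\rho>0$. For $0<\delta<1$ and $z\in E$, define

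$$\rho_\delta(z)=\inf\{\rho(x):x\in X+E,\ |x-z|<\delta\},\qquad Q_\delta=\{z\in E:\operatorname{dist}(z,Q)<\delta\}.$$

The functions $\rho_\delta$ are upper semicontinuous and uniformly bounded, and they vanish outside a fixed bounded set. As $\delta\downarrow0$, they converge to $\rho$ on $E\setminus X_0$ because $X$ is closed. They converge to $\rho$ on $\operatorname{ri}X_0$ because $X_0$ is cylindrical. The lower sets $Q_\delta$ decrease to the closure of $Q$. By dominated convergence, we can fix $\delta$ such that

$$\int_{P_0\cap Q_\delta}\rho_\delta>\int_{Q_\delta\setminus Q}|\rho_\delta|. \tag{8}$$

The signed measure $\mu(V)=\int_{V\cap Q_\delta}\rho_\delta$ attains its supremum $s$ over the upper sets $V$ of $E$ contained in $P_0$. This is the Hahn decomposition for a $\sigma$-lattice (compare Brunk and Johansen, 1970). Explicitly, choose $V_n$ with $\mu(V_n)\ge s-2^{-n}$. The inequality $\mu(V\cup V')\ge\mu(V)+\mu(V')-s$ gives $\mu(\bigcup_{n\ge m}V_n)\ge s-2^{1-m}$, so $\limsup V_n$ is a maximizer.

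Fix a maximizer $V$, which we may take to be open in $E$. By (8), $V\cap Q\ne\emptyset$. Comparing $V$ with $V\setminus M$ shows that

$$\int_{V\cap M}\rho_\delta\ge0\quad\text{for every lower set }M\text{ of }E\text{ contained in }Q_\delta. \tag{9}$$

*Step 3: thickening $V$.* There is a constant $\kappa$ such that each $v\in C$ can be written as

$$v=v_0+v_1,\qquad v_0\in C_0,\quad v_1\in C,\quad |v_1|\le\kappa\operatorname{dist}(v,E). \tag{10}$$

This bound, of the type in Hoffman (1952), is where polyhedrality is used. Let $\pi$ be the orthogonal projection onto $E^\perp$, and give $E^\perp$ an $\ell^1$ norm. Then $C$ is a finite union of polyhedral cones on each of which $v\mapsto\|\pi v\|_1$ is linear. Write $v=\sum t_iu_i$, with $t_i\ge0$, in terms of the generators of one of these cones. Let $v_0$ collect the terms with $\pi u_i=0$. The remaining terms have total norm at most a constant times $\sum t_i\|\pi u_i\|_1=\|\pi v\|_1$, which proves (10).

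Fix $\eta>0$ with $(2\kappa+2)\eta<\delta$. For $0<\epsilon\le\eta$, consider the open upper set of $\mathbb R^d$ given by

$$W=V+C+B_\epsilon .$$

As $\epsilon\downarrow0$, the compact sets $\widehat L\cap(Z+C+\overline{B_\epsilon})$ decrease to $\widehat L\cap(Z+C)$, which lies in $E$ by (6). We can thus fix $\epsilon$ so that every point of $\widehat L\cap W$ is within distance $\eta$ of $\widehat L\cap E$.

Since $V$ meets $Q$, the open set $W$ contains a point of $\widehat L$. So $L\cap W$ has positive $d$-dimensional measure, and Lemma 1(ii) gives

$$\int_{L\cap W}\rho\,dx<0. \tag{11}$$

*Step 4: slicing.* Let $H$ be a translate of $E$ for which $R=H\cap W\cap L\cap\widehat L$ is nonempty. Then $H\subset X+E$, and $H$ is within distance $\eta$ of $E$.

Write a point of $H\cap W$ as $z+v+e$, with $z\in V$, $v\in C$ and $e\in B_\epsilon$. Then $\operatorname{dist}(v,E)\le2\eta$. Decompose $v$ by (10) and put $b=v_1+e$. The point lies in $V+b$, we have $V+b\subset H\cap W$, and $|b|\le(2\kappa+1)\eta$. Since $V$ is open in $E$, countably many such translates suffice:

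$$H\cap W=\bigcup_j(V+b_j),\qquad b_j\in H,\quad |b_j|\le(2\kappa+1)\eta.$$

Define lower sets of $E$ by

$$M_j=\Big((R-C_0)\setminus\bigcup_{i<j}(V+b_i)\Big)-b_j.$$

Every point of $R-b_j$ lies in $E$ and is within distance $(2\kappa+2)\eta<\delta$ of $\widehat L\cap E$. The latter set is contained in the closure of $Q$. Since $Q_\delta$ is a lower set, it follows that $M_j\subset Q_\delta$.

The sets $b_j+(V\cap M_j)$ partition $R'=W\cap(R-C_0)$. By the definition of $\rho_\delta$ and (9),

$$\int_{R'}\rho=\sum_j\int_{V\cap M_j}\rho(z+b_j)\,dz\ge\sum_j\int_{V\cap M_j}\rho_\delta(z)\,dz\ge0.$$

Since $L$ is a lower set of $X$, we have $R\subset R'\cap X\subset H\cap W\cap L$. For almost every translate $H$, the set $H\cap(L\setminus\widehat L)$ is null in $H$. For these translates we conclude that $\int_{H\cap W\cap L}\rho\ge0$, and this is also true when $R$ is empty. Fubini's theorem now contradicts (11). This proves (7) and the lemma. □

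**Proof of Lemma 4.** Let $X\cap(x+C)=\{x\}$ and $c>g^*(x)$. The sets $L_c\cap(x+C+B_\epsilon)$ are relative neighbourhoods of $x$ whose diameters tend to zero as $\epsilon\downarrow0$. Lemma 1(ii) gives $g(x)\le c$, and the first assertion follows.

By continuity, it suffices to prove (5) at an interior point $x\neq a$. Let $c<g^*(x)$. The set $A=U_c\cap(x-C)$ has positive measure and is star-shaped about $x$. Put $s=|x-a|$ and $\lambda=s/(2\operatorname{diam}X)$. The copy $x+\lambda(A-x)$ lies in $A$ and carries the fraction $\lambda^d$ of its volume. On this copy $g\le-s^2/4$, while $g\le0$ everywhere. Hence $c<\operatorname{Av}(A)\le-\lambda^ds^2/4$. □

**Proof of Lemma 5.** We compare one level set with a translate of the other, in the spirit of continuity proofs for total variation minimizers (Mercier, 2018). The boundary terms are controlled by a decomposition into cones with countably many vertices, a device familiar from the Monge problem (Caravenna, 2011). All measures below have dimension $k=\dim\operatorname{span}C$, and $C^\circ$ denotes the relative interior of $C$.

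*Step 1: extending the level sets.* Put

$$Q=\{q\in\widehat L:g(q)\le c\},\qquad P=\{p\in\widehat U:g(p)\ge c'\}.$$

For $x\in\widehat L$ and $\eta>0$, Lemma 1(ii) shows that $\widehat L\cap(x+C+B_\eta)$ contains a point at which $g<c$. By compactness, $\widehat L\subset Q-C$.

The set $L'=Q-C^\circ$ is an open lower set of $H_1$ whose closure contains $\widehat L$. If $x\in L'\cap X$, the relatively open set $x+C^\circ$ meets $\widehat L$ and hence $L$, so $x\in L$. Thus $L'\cap X$ equals $L$ up to a null set. Likewise, for $U'=P+C^\circ$, the set $U'\cap X$ equals $U$ up to a null set. In particular $P$ and $Q$ are nonempty, so $c$ and $c'$ lie in $g(X)$.

Choose $x_1\in L'\cap X$ and $x_2\in U'\cap X$ such that $h=x_2-x_1$ satisfies $|h|<\epsilon$. The set

$$A=L'\cap(U'-h)\cap(X+B_\epsilon)$$

is bounded and open in $H_1$, and it contains $x_1$. Let $\rho=(g-c)w$ and $\rho'=(g-c')w$ on $X$, both extended by zero. Lemma 1(ii), applied in $H_1$ and in $H_2$, gives

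$$\int_A\big(\rho'(x+h)-\rho(x)\big)\,dx\ge0. \tag{12}$$

*Step 2: a pointwise bound.* Put $\gamma=c'-c$ and

$$r(x)=1_{N_\epsilon}(x)\big(\operatorname{dist}(x,Q)+\operatorname{dist}(x+h,P)\big).$$

We claim that on $A$,

$$\rho'(x+h)-\rho(x)\le(\max w)\,\omega_g(\epsilon+r(x))-\gamma\min w+(\operatorname{osc}g)\,\omega_w(\epsilon). \tag{13}$$

If both $x$ and $x+h$ lie in $X$, the left side equals

$$\big(g(x+h)-g(x)-\gamma\big)w(x)+\big(g(x+h)-c'\big)\big(w(x+h)-w(x)\big),$$

and (13) follows. Otherwise $x\in N_\epsilon$. Let $q\in Q$ be nearest to $x$, and let $p\in P$ be nearest to $x+h$. There are three cases.

- If only $x+h$ lies in $X$, use $g(x+h)-c'\le g(x+h)-g(q)-\gamma$.
- If only $x$ lies in $X$, use $c-g(x)\le g(p)-g(x)-\gamma$.
- If neither does, use $0\le g(p)-g(q)-\gamma$.

In each case the right side is at most $\omega_g(\epsilon+r(x))-\gamma$, which proves (13).

*Step 3: the boundary layer.* Let $(q_j)$ be a dense sequence in $Q$. The sets

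$$A_j=\big(A\cap(q_j-C^\circ)\big)\setminus\bigcup_{i<j}(q_i-C^\circ)$$

partition $A$. If $x\in A_j$, then the whole segment $[x,q_j)$ lies in $A_j$. Indeed, moving towards $q_j$ is an upward move. It stays in $U'-h$, in $q_j-C^\circ$ and in the convex set $X+B_\epsilon$, and it cannot enter any of the lower sets $q_i-C^\circ$, $i<j$.

A ray from $q_j$ that meets $A_j$ therefore has its direction in $-C$ and meets $A_j$ in an initial interval, of length $T$ say. Along this ray,

$$\int_0^T 1_{N_\epsilon}\,t^{k}\,dt\le\sigma_C(\epsilon)T^k=k\,\sigma_C(\epsilon)\int_0^Tt^{k-1}\,dt.$$

Integrating in polar coordinates about $q_j$ and summing over $j$, we get

$$\int_{A\cap N_\epsilon}\operatorname{dist}(x,Q)\,dx\le k\,\sigma_C(\epsilon)\,|A|,$$

where $|A|$ is the measure of $A$. The same argument with the order reversed, and with vertices in $P-h\subset X+B_\epsilon$, gives the same bound for $\operatorname{dist}(x+h,P)$. Thus the mean of $r$ over $A$ is at most $2d\,\sigma_C(\epsilon)$.

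Finally, average (13) over $A$. By (12) and Jensen's inequality for the concave function $\omega_g$, we obtain $\gamma\le\beta(\epsilon)$. □
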